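# How Sparse Is the Familywise Gradient During Training?

Claude

*Autonomous unpublished manuscript*

**Abstract.** The familywise (FW) loss has a sparse gradient on random logits, and recent fast implementations exploit this. At the minimizer of the FW risk, however, $K-1$ of the $K$ logits lie exactly on the threshold that decides which gradient entries vanish. We ask how sparse the gradient is at the logits that training visits. First, we find the exact law of the gradient under the Gibbs distribution of the FW risk. At every temperature and for every $K$, the mean number of logits above the threshold is at most $1+1/p_1$, where $p_1$ is the largest class probability. Second, we show that SGD attains essentially this sparsity, which is optimal, once Gaussian noise comparable to the step size is added. Without noise, gradient descent can average $\Omega(K)$ non-zero entries, from every initialization and for arbitrarily small steps. We determine the transition between the two regimes up to logarithmic factors.

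## 1 Introduction

In classification with many classes, the cost of back-propagating through the last layer depends on the number of non-zero entries in the loss gradient. For cross entropy all $K$ entries are non-zero. For the familywise loss (Fathony et al., 2016; Duchi et al., 2018), most of them can vanish.

For logits $z\in\mathbb R^K$, $K\ge2$, and a label $y$, the loss is

$$
\mathcal L(z,y)=1-z_y+\tau(z),\qquad \tau(z)=\max_{\emptyset\ne A\subseteq[K]}H(A),\qquad H(A)=\frac{\sum_{j\in A}z_j-1}{|A|}.
$$

Raja et al. (2026) show that $\tau(z)$ is the sparsemax threshold, the root $t$ of $\sum_j(z_j-t)_+=1$. Write

$$
S(z)=\{j:z_j>\tau(z)\},\quad \bar\kappa(z)=|S(z)|,\quad v(z)=\mathbf 1_{S(z)}/\bar\kappa(z),\quad q(z)=(z-\tau(z)\mathbf 1)_+ .
$$

We call $S$ the *support*, and $q$ is the sparsemax vector. Their algorithms return the subgradient $v(z)-e_y$, whose number of non-zero entries is within one of $\bar\kappa$. They estimate $\bar\kappa$ for i.i.d. Gaussian logits, observe that gradients become sparser during training, and suggest using this for large vocabularies.

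Trained logits look very different from Gaussian ones. Let the label of an input have distribution $p$, with $p_1\ge\dots\ge p_K$. The risk is

$$
R_p(z)=1-\langle p,\,z-\tau(z)\mathbf 1\rangle\ \ge\ 1-\langle p,q(z)\rangle\ \ge\ 1-p_1 .
$$

Equality holds at $z=e_1$. If $p_1>p_2$ and $p_K>0$, this is the only minimizer up to a common shift. At this point all logits but one sit on the threshold, and every value of $\bar\kappa$ from $1$ to $K$ occurs arbitrarily close by. So convergence to the minimizer says nothing about sparsity, which depends on how the iterates fluctuate.

**Our contributions.** We study these fluctuations at equilibrium and along SGD.

*An exact law.* We compute the law of $S$ under the density proportional to $e^{-\beta R_p}$ (Theorem 3.2). The mean of $\bar\kappa$ is at most $1+\min\{1/p_1,\sqrt\beta\}$, with a Poisson tail. As $\beta\to\infty$, the law tends to a simple limit, which also governs regular local minimizers of arbitrary smooth models (Theorem 3.4).

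*A noise–sparsity trade-off.* Consider SGD with step size $\eta\le1$, batch size $B$ and added Gaussian noise of standard deviation $\sigma$. For one input, with $p_1$ fixed and irrational and the other classes equally likely, Section 4 gives the following. The upper bounds also have versions for general $p$ and for linear models.

| Regime | Long-run average of $\bar\kappa$ |
|---|---|
| $\sigma=0$ | $\Omega(\min\{K,\ B/\log(2B)\})$ |
| full batch, any $\sigma$ | $\min\{K,\ 1+\eta/\sigma\}$, up to a factor $O(\sqrt{\log K})$ either way |
| $\sigma\ge\eta$, any $B$ | at most $1/p_1+2/\sqrt{p_1}+5/3$ |
| $\eta\ll\sigma\ll\sqrt\eta$, any $B$ | tends to $1+(1-\lVert p\rVert_2^2)/p_1$ |

## 2 Related work

**Previous work on the FW loss.** The consistency and the risk minimizers of the loss are known (Fathony et al., 2016; Duchi et al., 2018; Nowak-Vila et al., 2022). The closest result on its sparsity is the heuristic Gaussian estimate of Raja et al. (2026), which involves neither a label distribution nor a training algorithm. We know of no earlier bound on $\bar\kappa$ along training.

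**Supports of simplex projections.** Sparsemax and its loss are due to Martins and Astudillo (2016). Dai and Chen (2024) bound the support size for i.i.d. inputs, and Brogueira et al. (2026) measure it in trained mixture-of-experts routers. Farinhas et al. (2022) construct distributions on the faces of the simplex. For uniform $p$, our law is a size-biased version of their maximum-entropy law. The density that we integrate on each face is the continuous categorical of Gordon-Rodriguez et al. (2020).

**Noisy gradient methods.** Our iteration is stochastic gradient Langevin dynamics (Welling and Teh, 2011). Its comparison with the Gibbs distribution in Theorem 4.1 follows Durmus et al. (2019); the new input there is the exact law. Low-temperature limits go back to Hwang (1980), and Michoel (2018) treats the non-smooth case of the lasso. Three other ideas are borrowed. Stein's formula relates a projection to the dimension of the face it hits (Meyer and Woodroofe, 2000). Diffusing particles stay apart when the leader is pushed back (Pal and Pitman, 2008). Subgradients along a bounded trajectory average to zero, as in herding (Welling, 2009).

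## 3 The familywise gradient at equilibrium

We first treat a single input and then nonlinear models. The loss is invariant under common shifts, so we work on $V=\{z:\sum_jz_j=0\}$.

**Definition 3.1.** For a probability vector $p$, let $\mathsf S(p)$ be the law of the following random set. Draw one class from $p$ and include it. Then include every other class $j$ independently with probability $b_j=p_j/\|p\|_\infty$.

Summing over the class drawn first gives

$$
\mathsf S(p)(T)=\|p\|_\infty\,|T|\prod_{j\in T}b_j\prod_{j\notin T}(1-b_j). \tag{1}
$$

The mean size is $1+(1-\|p\|_2^2)/\|p\|_\infty$, which lies between $1/\|p\|_\infty$ and $1+1/\|p\|_\infty$.

### 3.1 The exact law of the support

Let $h_r$ be the sum of all monomials of degree $r$ in $p_1,\dots,p_K$. Put

$$
I_k=\sum_{r\ge0}\frac{h_r\,\beta^{r+k}}{(r+k)!},\qquad c_k=\frac{I_k}{I_0}.
$$

**Theorem 3.2 (Gibbs law).** Let $p_K>0$ and $\beta>0$, and let $z\in V$ have density proportional to $e^{-\beta R_p(z)}$.

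(a) The law of $S$ is determined by the identities

$$
\mathbb E\left[\frac{\mathbf 1\{A\subseteq S\}}{\bar\kappa}\right]=c_{|A|-1}\prod_{j\in A}p_j\qquad(\emptyset\ne A\subseteq[K]). \tag{2}
$$

In particular, $\mathbb E\bar\kappa=1+c_1(1-\|p\|_2^2)$.

(b) With $\lambda=\min\{1/p_1,\sqrt\beta\}$, we have $\mathbb E\bar\kappa\le1+\lambda$ and $\mathbb E e^{s(\bar\kappa-1)}\le e^{\lambda(e^s-1)}$ for all $s\ge0$.

(c) As $\beta\to\infty$, the law of $S$ converges to $\mathsf S(p)$.

*Proof:* Appendix A.1. *Idea:* measured from the threshold, the logits have an exponential density, and the change of variables has Jacobian $\bar\kappa$. After dividing by $\bar\kappa$, the sum over all supports containing $A$ collapses to one series.

For example, if the best class has probability $1/3$, then on average at most four logits exceed the threshold, whatever the number of classes and the temperature.

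### 3.2 Nonlinear models

A bound of order $\sqrt\beta$ needs only an unregularized output bias.

**Proposition 3.3.** Let $z(x)=f_\theta(x)+b$, where $f_\theta$ is any model and $b\in V$. Let $\hat R(\theta,b)$ be the mean FW loss on a finite training set. If $(\theta,b)$ has a probability density proportional to $e^{-\beta\hat R(\theta,b)-\Omega(\theta)}$, then $\mathbb E\bar\kappa(z(x))\le1+\sqrt{2\beta}$ for every input $x$.

*Proof:* Appendix A.2. *Idea:* integrate by parts in $b$.

For the low-temperature limit, let $F(\theta)=\Omega(\theta)+\sum_{i=1}^m\mathcal L(z_i(\theta),y_i)$, where $\Omega$ and the maps $z_i$ are $C^1$. At a point $\theta^*$, let $A_i$ be the support of example $i$, and let $T_i$ be the set of its logits equal to the threshold. For $j\in T_i$, put $u_{ij}(\theta)=z_{ij}(\theta)-H(A_i)$, with $H$ evaluated at $z_i(\theta)$. Call $\theta^*$ *regular* if the following two conditions hold there.

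1. The gradients $\nabla u_{ij}$ are linearly independent.
2. We have $\nabla\Omega+\sum_i(Dz_i)^\top(\alpha_i-e_{y_i})=0$ for probability vectors $\alpha_i$ that equal a constant $a_i$ on $A_i$, lie in $(0,a_i)$ on $T_i$, and vanish elsewhere.

These are the usual constraint qualification and strict complementarity conditions.

**Theorem 3.4 (Universality of the limit).** Let $\theta^*$ be a regular strict local minimizer of $F$. Let $\theta$ have density proportional to $e^{-\beta F}$ on a sufficiently small ball around $\theta^*$. As $\beta\to\infty$, the supports $S(z_i(\theta))$ converge jointly in law to independent sets with laws $\mathsf S(\alpha_i)$.

*Proof:* Appendix A.3. *Idea:* the ties are resolved on the scale $1/\beta$, where the model is linear.

## 4 The familywise gradient along SGD

Consider a linear model $z=Wx$ whose inputs have unit norm. From a fixed $W_0$, run

$$
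W_{t+1}=W_t-\eta G_t+\sigma\Xi_t . \tag{3}
$$

Here $G_t$ is the average of $(v(W_tx)-e_y)x^\top$ over $B$ fresh i.i.d. examples, and $B=\infty$ means the exact expectation. The matrices $\Xi_t$ have independent standard Gaussian entries. For random variables $X_t$, write

$$
\operatorname{Avg}_nX=\frac1n\sum_{t=1}^n\mathbb EX_t .
$$

For a *single input* with label distribution $p$, the iteration reads

$$
z_{t+1}=z_t+\eta\,(\hat p_t-v(z_t))+\sigma\xi_t , \tag{4}
$$

where $\hat p_t$ is the vector of label frequencies in the batch and $\xi_t$ is standard Gaussian.

### 4.1 Noise comparable to the step size

**Theorem 4.1.** Let the input be uniform on linearly independent vectors $x_1,\dots,x_m$, whose label distributions $p^{(i)}$ have positive entries. Let $\sigma>0$, and put

$$
\lambda=\frac1m\sum_i\frac1{\|p^{(i)}\|_\infty},\qquad D=\frac{2\eta^2}{m\sigma^2}.
$$

For every batch size and initialization,

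$$
\limsup_{n\to\infty}\ \frac1m\sum_i\operatorname{Avg}_n\bar\kappa(W_tx_i)\ \le\ 1+\lambda+\sqrt{2\lambda D}+D/3 .
$$

Moreover, let $n\to\infty$ and then let $\eta/\sigma\to0$ and $\sigma^2/\eta\to0$. The time-averaged law of $S(W_tx_i)$ then tends to $\mathsf S(p^{(i)})$.

*Proof:* Appendix B.1. *Idea:* the Gibbs distribution factorizes over the inputs, whatever their Gram matrix. The iterates are at a dimension-free relative entropy from it, and Theorem 3.2(b) turns this into a bound on the mean.

### 4.2 Any noise level, in finite time

Let $\mathcal E(z)=p_1-\langle p,q(z)\rangle$. This is the excess classification error of predicting a class drawn from $q(z)$. Below, $C$ denotes an absolute constant.

**Theorem 4.2.** Let $\sigma>0$.

(a) Run (3) on any data distribution. For every unit vector $x$, every probability vector $p$ with largest entry $p_1$, and every $n$, the logits $z_t=W_tx$ satisfy

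$$
\operatorname{Avg}_n\bar\kappa\le C\left(\frac1{p_1}+\sqrt{\frac{\eta\log K}{\sigma^2}\cdot\frac{\operatorname{Avg}_n\mathcal E}{p_1}}+\frac{\sqrt{\log K}}{\sigma\sqrt n}\right).
$$

(b) For a single input with any $p$ and $z_0=0$, and for every $n\ge\eta^{-2}$,

$$
\operatorname{Avg}_n\bar\kappa\le C\left(\frac{\log K}{p_1}+\frac\eta\sigma\sqrt{\frac{\log K}{p_1}}\right),
\qquad
\operatorname{Avg}_n\mathcal E\le3\eta+\frac{\sigma^2}{\eta}\operatorname{Avg}_n\bar\kappa .
$$

*Proof:* Appendix B.3. *Idea:* if the error is small and the support is large, many unlikely classes are crowded just above the threshold. Noise then increases a smoothed sum of the top $k$ logits in proportion to the crowding. A gradient step can undo at most $\eta$ of this increase.

The noise costs little accuracy. With $\sigma=\eta$, part (b) bounds the excess error by $O(\eta\log K/p_1)$.

### 4.3 Lower bounds

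Define

$$
\gamma=\inf\bigl\{\,|\ell(1-p_1)-1+1/k|\ :\ \ell\ge1,\ k\ge2\text{ integers}\,\bigr\}\le\tfrac12 .
$$

This is positive for every irrational $p_1$, because only finitely many $\ell$ matter and $\{1-1/k\}\cup\{1\}$ is a closed set of rationals. It is also positive for many rationals: $p_1=2/5$ gives $\gamma=1/15$.

**Theorem 4.3.** Run (4) from any $z_0$, with $0<\eta\le1$ and $\sigma\ge0$.

(a) For every $p$, $\ \liminf_n\operatorname{Avg}_n\bar\kappa\ge(p_1+2\eta+K\sigma^2/\eta)^{-1}$.

(b) Let $p_1<1$ and put

$$
\varepsilon=2p_2+\frac{\log_2(2B)}B+\frac\sigma\eta\sqrt{2\log K},
$$

where the middle term is $0$ for $B=\infty$. If $\sqrt\varepsilon\le\gamma(1-p_1)/8$, then

$$
\liminf_n\operatorname{Avg}_n\bar\kappa\ \ge\ \frac{\gamma(1-p_1)^2}{16\,\varepsilon}.
$$

*Proof:* Appendix B.4. *Idea for (b):* the largest competing logit rises by at most $\eta\varepsilon$ per step on average, so it cannot fall faster than that in the long run. Since $z_1$ moves in discrete jumps, $z_1-1$ regularly drops below this logit by order $\eta$. Each such event pushes the logit down by order $\eta/\bar\kappa$.

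Part (a) shows that the term $1/p_1$ is unavoidable when $\eta$ and $\sigma^2/\eta$ are small. Part (b) shows that noise-free gradient descent pays the reciprocal of the *second* largest probability. Together with the upper bounds, this gives the trade-off.

**Corollary 4.4.** Fix $p_1<1$ with $\gamma>0$. Let $K\ge1/p_1$, and let the other classes be equally likely. For $B=\infty$, $z_0=0$, $0<\eta\le1$ and $\sigma\ge0$, every limit point $L$ of $\operatorname{Avg}_n\bar\kappa$ satisfies

$$
c\,\min\Bigl\{K,\ 1+\frac{\eta}{\sigma\sqrt{\log K}}\Bigr\}\ \le\ L\ \le\ c'\min\Bigl\{K,\ 1+\frac{\eta\sqrt{\log K}}{\sigma}\Bigr\},
$$

where $c,c'>0$ depend only on $p_1$.

*Proof:* Appendix B.5.

**Remark 4.5.** Theorem 4.3(b) needs some condition on $p_1$. Take $p_1=1/2$ and $p_2=\dots=p_K$. Start with first logit $1$ and $j$-th logit $\eta p_2(5/2-j)$ for $j\ge2$. Noise-free gradient descent then permutes the last $K-1$ logits cyclically, and $\bar\kappa=2$ forever.

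## 5 Discussion

Whether the FW gradient is sparse depends on the optimizer. Two runs can stay arbitrarily close to the same minimizer while one has $O(1)$ non-zero gradient entries and the other has $\Omega(K)$. Benchmarks on random logits do not see this difference, and large batches make it more pronounced.

Our results count non-zero entries in the per-example gradient and are not running-time measurements. The added noise is dense, although it is drawn only once per batch. We have not optimized the constants in Theorems 4.2 and 4.3.

Three questions remain open. We have no upper bound for small batches with $\sigma=0$, where sampling noise alone might suffice. The two sides of Corollary 4.4 differ by a factor of order $\log K$. For nonlinear models, our results describe the Gibbs distribution only.

---

# Supplementary Materials

## A Proofs for Section 3

### A.1 Proof of Theorem 3.2

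*Coordinates.* The map $z\mapsto u=z-\tau(z)\mathbf 1$ is a bijection from $V$ onto $\{u:\sum_j(u_j)_+=1\}$, and $R_p(z)=1-\langle p,u\rangle$. Fix a nonempty set $T$ and $j_0\in T$. On the event $S=T$, the vector $(u_j)_{j\in T}$ ranges over the open simplex, the other coordinates range over $(-\infty,0]$, and $\tau=H(T)$.

The linear map $z\mapsto\bigl((z_j-H(T))_{j\ne j_0},\,H(T)\bigr)$ of $\mathbb R^K$ has determinant $\pm1/|T|$, as one sees by adding the last row to the others. A common shift of $z$ changes only the last coordinate, and by the same amount. Hence on $\{S=T\}$, Lebesgue measure on $V$ equals $|T|\prod_{j\ne j_0}du_j$, up to a constant independent of $T$.

*Part (a).* We integrate $e^{\beta\langle p,u\rangle}$. Each $j\notin T$ contributes $1/(\beta p_j)$. On the simplex, expand the exponential and use Dirichlet's formula

$$
\int\prod_{j\in T}\frac{u_j^{n_j}}{n_j!}\,du=\frac1{(|\mathbf n|+|T|-1)!}.
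$$

With constants $Z,Z'$ independent of $T$, this gives

$$
\frac{\mathbb P(S=T)}{|T|}
=\frac1{Z'}\prod_{j\notin T}\frac1{\beta p_j}\sum_{\mathbf n\in\mathbb Z_{\ge0}^T}\frac{(\beta p)^{\mathbf n}}{(|\mathbf n|+|T|-1)!}
=\frac1Z\sum_{\mathbf n:\ \operatorname{supp}\mathbf n=T}\frac{\beta^{|\mathbf n|-1}p^{\mathbf n}}{(|\mathbf n|-1)!}.
$$

The second equality shifts $\mathbf n$ by $\mathbf 1_T$. The series converge because $h_r\le(\sum_jp_j)^r=1$, so the density is normalizable.

Summing over $T\supseteq A$ means summing over all $\mathbf n\ge\mathbf 1_A$. The result is $Z^{-1}I_{|A|-1}\prod_{j\in A}p_j$. The left sides of (2) for singletons $A$ add up to $1$, so $Z=I_0$. This proves (2).

Möbius inversion recovers $\mathbb P(S=T)/|T|$ from (2). The formula for the mean follows from $\bar\kappa=\sum_{i,j}\mathbf 1\{i,j\in S\}/\bar\kappa$.

*Part (b).* Sum (2) over ordered $(k+1)$-tuples of distinct classes. The products of the $p_j$ add up to at most $1$, so

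$$
\mathbb E[(\bar\kappa-1)(\bar\kappa-2)\cdots(\bar\kappa-k)]\le c_k .
$$

By the binomial expansion of $(1+(e^s-1))^{\bar\kappa-1}$, it suffices to prove $c_k\le\lambda^k$.

First, $h_{r+1}\ge p_1h_r$, which gives $I_k\le p_1^{-k}I_0$.

Second, each monomial occurs at most $r+1$ times in $h_rh_1$, and $h_1=1$. So $r!\,h_r$ is non-decreasing. With $w_r=h_r\beta^r/r!$, it follows that

$$
\frac{h_r\beta^{r+k}}{(r+k)!}\le\beta^{k/2}\sqrt{w_rw_{r+k}} .
$$

Cauchy–Schwarz now gives $I_k\le\beta^{k/2}I_0$.

*Part (c).* Let $P_k=\sum_jp_j^k$, so that $P_1=1$ and $P_{k+1}\le p_1P_k$. Newton's identity, used twice, gives

$$
(r+1)h_{r+1}=\sum_{k=1}^{r+1}P_kh_{r+1-k}\le h_r+p_1rh_r .
$$

Together with $h_{r+1}\ge p_1h_r$, this shows that $h_{r+1}/h_r\to p_1$.

Now $c_k$ is the average of the bounded sequence $h_{r-k}/h_r$, taken as $0$ for $r<k$, under the weights $w_r/I_0$. Each fixed weight is at most $w_r/w_{r+1}$, which tends to $0$ as $\beta\to\infty$. Hence $c_k\to p_1^{-k}$, and the right side of (2) tends to $p_1\prod_{j\in A}b_j$. By (1), this is the value of the left side under $\mathsf S(p)$. ∎

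### A.2 Proof of Proposition 3.3

Condition on $\theta$. Then $b$ has density proportional to $e^{-\beta U(b)}$, where $U$ is Lipschitz and $\nabla U$ is almost everywhere a difference of two probability vectors. For $\delta>0$, let

$$
\phi(s)=\int_0^s(1-r/\delta)_+\,dr,\qquad X_j(b)=\phi\bigl(q_j(z(x))\bigr)\in[0,\delta/2].
$$

The field $X$ is Lipschitz and shift-invariant, so its divergence equals that of its projection on $V$. Almost everywhere, $\partial q_j/\partial b_j=(1-1/\bar\kappa)\mathbf 1\{j\in S\}$. Therefore

$$
\operatorname{div}X\ \ge\ (1-1/\bar\kappa)\sum_{j\in S}(1-q_j/\delta)\ \ge\ \bar\kappa-1-1/\delta .
$$

Integration by parts gives $\mathbb E\operatorname{div}X=\beta\,\mathbb E\langle X,\nabla U\rangle\le\beta\delta/2$. Take $\delta=\sqrt{2/\beta}$. ∎

### A.3 Proof of Theorem 3.4

*Local form.* Fix $i$ and drop it from the notation. Near $\theta^*$ we have $A\subseteq S\subseteq A\cup T$. Put $\vartheta=\tau-H(A)$ and, for $j\in T$, put $w_j=z_j-\tau=u_j-\vartheta$. The threshold equation becomes

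$$
|A|\,\vartheta=\sum_{j\in T}(u_j-\vartheta)_+ ,
$$

which has a unique solution for every $u$. Thus $w\mapsto u=w+\mathbf 1\sum_j(w_j)_+/|A|$ is a positively homogeneous bijection of $\mathbb R^T$. On the orthant where $\{j:w_j>0\}=Q$, its Jacobian is $1+|Q|/|A|$ and the support is $A\cup Q$. Moreover,

$$
\tau-\langle\alpha,z\rangle=-a+\varphi(u),\qquad \varphi(u):=\sum_{j\in T}\bigl(a(w_j)_+-\alpha_jw_j\bigr).
$$

Now let $u$ collect all the $u_{ij}$, and let $\varphi=\sum_i\varphi_i$. By condition 2, $\varphi(u)\ge c\|u\|$ for some $c>0$, and $F=f+\varphi(u)$, where $f$ is $C^1$ and $\nabla f(\theta^*)=0$.

*The limit.* By condition 1, $u$ extends to $C^1$ coordinates $(u,s)$ centered at $\theta^*$, with a continuous positive volume factor $J$. Since $\theta^*$ is a strict minimizer, $\theta\to\theta^*$ in probability. We may therefore restrict to a small product neighborhood on which $\|\partial_uf\|\le c/2$.

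Given $s$, the density of $\tilde u=\beta u$ is proportional to

$$
J(\tilde u/\beta,s)\exp\bigl(-\varphi(\tilde u)-\beta[f(\tilde u/\beta,s)-f(0,s)]\bigr).
$$

This is dominated by a multiple of $e^{-c\|\tilde u\|/2}$. It converges pointwise to $J(0,0)e^{-\varphi(\tilde u)}$ as $\beta\to\infty$ and $s\to0$. So the law of $\tilde u$ converges in total variation to the product law with density proportional to $e^{-\varphi}$.

By homogeneity, $\tilde u$ determines the supports. Integrating one factor over an orthant in $w$ gives

$$
\mathbb P(S=A\cup Q)\ \propto\ (|A|+|Q|)\prod_{j\in Q}\frac1{a-\alpha_j}\prod_{j\in T\setminus Q}\frac1{\alpha_j}.
$$

Multiplying by the constant $a\prod_{j\in T}\bigl(\alpha_j(a-\alpha_j)/a\bigr)$ turns this into (1) with $p=\alpha$. ∎

## B Proofs for Section 4

A difference of two probability vectors has squared Euclidean norm at most $2$. Hence $\|G_t\|_F^2\le2$.

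### B.1 Proof of Theorem 4.1

Let $\mathcal W$ be the space of matrices with columns in $V$ and rows in the span of the $x_i$. We have $G_t\in\mathcal W$, and projecting $W_t$ onto $\mathcal W$ changes each $W_tx_i$ only by a common shift. So we may regard (3) as an iteration in $\mathcal W$ with standard Gaussian noise.

Let $F(W)=\frac1m\sum_iR_{p^{(i)}}(Wx_i)$, and let $\pi\propto e^{-2\eta F/\sigma^2}$ on $\mathcal W$. The map $W\mapsto(Wx_i)_i$ is a linear bijection onto $V^m$. Under $\pi$, the vectors $Wx_i$ are therefore independent, with the laws of Theorem 3.2 at $\beta=2\eta/(m\sigma^2)$. Being log-concave, $\pi$ has finite entropy and a finite second moment.

Let $\mu_t$ and $\nu_t$ be the laws of $W_t$ and $W_t-\eta G_t$. Write $\mathsf W$ for the 2-Wasserstein distance and $\mathcal H(\mu)=\int\mu\log\mu$. Lemma 5 of Durmus et al. (2019) states that if $\nu$ and $\pi$ have finite second moments, $\mathcal H(\pi)<\infty$, and $\mu=\nu*\mathcal N(0,\sigma^2I)$, then

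$$
\sigma^2\bigl(\mathcal H(\mu)-\mathcal H(\pi)\bigr)\le\mathsf W^2(\nu,\pi)-\mathsf W^2(\mu,\pi).
$$

Apply this with $(\nu,\mu)=(\nu_{t-1},\mu_t)$. Next, couple $W_t$ optimally with $W'\sim\pi$, independently of the batch, and expand $\|W_t-\eta G_t-W'\|_F^2$. Convexity of $F$ gives

$$
2\eta\,(\mathbb E_{\mu_t}F-\mathbb E_\pi F)\le\mathsf W^2(\mu_t,\pi)-\mathsf W^2(\nu_t,\pi)+2\eta^2 .
$$

The two left sides add up to $\sigma^2\mathrm{KL}(\mu_t\|\pi)$, and the right sides telescope. Hence

$$
\limsup_n\frac1n\sum_{t=1}^n\mathrm{KL}(\mu_t\|\pi)\le\frac{2\eta^2}{\sigma^2}=mD. \tag{5}
$$

Let $X=\sum_i(\bar\kappa(Wx_i)-1)$. The Donsker–Varadhan inequality and Theorem 3.2(b) give, for $s>0$,

$$
s\,\mathbb E_{\mu_t}X\le\mathrm{KL}(\mu_t\|\pi)+m\lambda(e^s-1).
$$

Average over $t$, and use $e^s-1\le s+\frac{s^2}{2(1-s/3)}$ with $1/s=1/3+\sqrt{\lambda/(2D)}$. This proves the bound.

The last assertion follows from (5), convexity of $\mathrm{KL}$, Pinsker's inequality and Theorem 3.2(c). ∎

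### B.2 Two lemmas

Here $\Delta$ denotes the Laplacian.

**Lemma B.1.** Let $\psi$ be convex with a bounded Lipschitz gradient. Let $\xi,\xi'$ be independent standard Gaussian vectors. For every $w$ and $\sigma>0$,

$$
\mathbb E\psi(w+\sigma\xi)-\psi(w)\ \le\ \sigma^2\,\mathbb E\Delta\psi(w+\sigma\xi)\ \le\ 3\,\mathbb E\bigl[\psi(w+\sigma\xi+\sigma\xi')-\psi(w+\sigma\xi)\bigr].
$$

*Proof.* The function $f(s)=\mathbb E\psi(w+s\xi)$ is convex. Gaussian integration by parts gives $f'(\sigma)=\sigma\,\mathbb E\Delta\psi(w+\sigma\xi)\ge0$. By convexity,

$$
f(\sigma)-f(0)\le\sigma f'(\sigma)\le\frac{f(\sqrt2\sigma)-f(\sigma)}{\sqrt2-1},
$$

and $1/(\sqrt2-1)\le3$. ∎

Let

$$
\Psi(z)=\max_{r}\bigl\{\langle r,z\rangle-\tfrac12\|r\|_2^2\bigr\}-z_1+\tfrac12\ \ge0,
$$

where $r$ ranges over probability vectors. This is the sparsemax loss of class $1$. Its gradient $q-e_1$ is $1$-Lipschitz, and $\Delta\Psi=\bar\kappa-1$ almost everywhere.

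**Lemma B.2.** For the iteration (4) with $\sigma\ge0$,

$$
\operatorname{Avg}_n\mathcal E+\operatorname{Avg}_n(1/\bar\kappa-v_1)\ \le\ \frac{\Psi(z_0)}{\eta n}+2\eta+\frac{\sigma^2}\eta\operatorname{Avg}_n\bar\kappa .
$$

Both terms on the left are non-negative.

*Proof.* Non-negativity is clear from the definitions. Let $w_t=z_t+\eta(\hat p_t-v(z_t))$. Since $\langle q,v\rangle=1/\bar\kappa$, we have

$$
\langle q-e_1,\,p-v\rangle=-\mathcal E-(1/\bar\kappa-v_1).
$$

Smoothness of $\Psi$ gives

$$
\mathbb E\Psi(w_t)\le\mathbb E\Psi(z_t)-\eta\,\mathbb E[\mathcal E+1/\bar\kappa-v_1](z_t)+\eta^2 .
$$

For $t\ge1$, Lemma B.1 gives $\mathbb E\Psi(z_t)\le\mathbb E\Psi(w_{t-1})+\sigma^2\mathbb E\bar\kappa(z_t)$, which also holds trivially when $\sigma=0$. Sum over $t=1,\dots,n$, using $\Psi(w_n)\ge0$ and $\mathbb E\Psi(w_0)\le\Psi(z_0)+\eta^2$. ∎

### B.3 Proof of Theorem 4.2

Write $z_{t+1}=z_t+b_t+\sigma\xi_t$, where $b_t=-\eta G_tx$ and $\xi_t=\Xi_tx$. The vector $b_t$ has sum zero and $\|b_t\|_1\le2\eta$. Therefore

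$$
|\langle r,b_t\rangle|\le\eta\qquad\text{for all }r\in[0,1]^K. \tag{6}
$$

Let $J=\{j:p_j\le p_1/2\}$, $N=|S\cap J|$ and $Y=\sum_{j\in J}q_j$. Then

$$
\bar\kappa\le2/p_1+N,\qquad Y\le\min\{1,\ 2\mathcal E/p_1\}. \tag{7}
$$

*Potentials.* Fix $\delta\in(0,1]$. Let $\mathcal K$ be the set of $k\in\{1,2,4,\dots\}$ with $k\le|J|/2$ and $k<2/\delta$. It has at most $\log_2K$ elements, and their sum is at most $4/\delta$. For $k\in\mathcal K$, define the convex function

$$
\psi_k(z)=\max\Bigl\{\sum_{j\in J}\bigl(r_jz_j-\tfrac\delta2r_j^2\bigr)\ :\ r\in[0,1]^J,\ \sum_jr_j=k\Bigr\}.
$$

Its gradient is the maximizer $r$, which is Lipschitz in $z$. Explicitly, $r_j$ is $(z_j-\vartheta)/\delta$ clipped to $[0,1]$, for any $\vartheta$ that makes the sum equal to $k$. Let $F_k=\#\{j:0<r_j<1\}$. Differentiating on each affine piece of $r$ gives $\delta\Delta\psi_k=(F_k-1)_+$ almost everywhere.

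*A large support forces a large Laplacian.* We claim that, almost everywhere,

$$
N\le2+\frac{4Y}\delta+2\delta\sum_{k\in\mathcal K}\Delta\psi_k . \tag{8}
$$

We may assume $N>2$ and $N>4Y/\delta$. Let $k$ be the largest element of $\mathcal K$ with $k\le N/2$; it exists because $k=1$ qualifies. By maximality, $k>N/4$ or $k\ge1/\delta$. In both cases $k\ge Y/\delta$.

At $\vartheta=\tau(z)$, the clipped values sum to at most $Y/\delta\le k$. So the $\vartheta$ that defines $r$ can be taken to be at most $\tau(z)$. All $N$ classes of $S\cap J$ then have $r_j>0$, and at most $k$ have $r_j=1$. Thus $F_k\ge N-k\ge N/2$, which proves (8).

*The Laplacian is small on average.* For $t\ge1$, apply Lemma B.1 conditionally on $w=z_{t-1}+b_{t-1}$, with $(\xi,\xi')=(\xi_{t-1},\xi_t)$. Together with (6), it gives

$$
\sigma^2\mathbb E\Delta\psi_k(z_t)\le3\bigl(\mathbb E\psi_k(z_{t+1})-\mathbb E\psi_k(z_t)+\eta\bigr).
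$$

The gradient of $\psi_k$ is non-negative with sum $k$. Using (6) again,

$$
\mathbb E[\psi_k(z_{n+1})-\psi_k(z_1)]\le n\eta+k\sigma\,\mathbb E\max_j\sum_{t=1}^n\xi_{t,j}\le n\eta+k\sigma\sqrt{2n\log K}.
$$

Hence $\operatorname{Avg}_n\Delta\psi_k\le6\eta/\sigma^2+3k\sqrt{2\log K}/(\sigma\sqrt n)$.

*Part (a).* For $t\ge1$, $z_t$ has a density, so (8) holds almost surely. Put $\bar Y=\operatorname{Avg}_nY$ and $\Gamma=\eta\log_2K/\sigma^2$. Then

$$
\operatorname{Avg}_nN\le2+\frac{4\bar Y}\delta+12\delta\Gamma+\frac{24\sqrt{2\log K}}{\sigma\sqrt n}.
$$

Take $\delta=\min\{1,\sqrt{\bar Y/\Gamma}\}$, or let $\delta\to0$ if $\bar Y=0$. Since $\bar Y\le1$, the two middle terms total at most $16+16\sqrt{\bar Y\Gamma}$. Now (7) gives (a).

*Part (b).* We have $\Psi(0)\le1/2$ and $n\ge\eta^{-2}$, so Lemma B.2 gives the bound on $\operatorname{Avg}_n\mathcal E$. Substitute it into (a), and write $L=\operatorname{Avg}_n\bar\kappa$:

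$$
L\le C\left(\frac1{p_1}+\sqrt{\Bigl(\frac{3\eta^2}{\sigma^2}+L\Bigr)\frac{\log K}{p_1}}+\frac\eta\sigma\sqrt{\log K}\right).
$$

The claim follows, with a larger constant, from $C\sqrt{L\log K/p_1}\le L/2+C^2\log K/(2p_1)$. ∎

### B.4 Proof of Theorem 4.3

The point $e_1$ minimizes the convex function $R_p$, and $v-p$ is a subgradient. Hence

$$
\mathbb E\|z_{t+1}-e_1\|_2^2\le\mathbb E\|z_t-e_1\|_2^2+2\eta^2+K\sigma^2 ,
$$

so $\mathbb E\|z_n\|_2=O(\sqrt n)$. Summing the first coordinate of (4) gives

$$
\operatorname{Avg}_nv_1\to p_1. \tag{9}
$$

Part (a) follows from (9), Lemma B.2, the bound $\bar\kappa\le K$ and Jensen's inequality.

For part (b), write $\bar\kappa_t=\bar\kappa(z_t)$ and $z_{t+1}=z_t-\eta v(z_t)+\eta r_t$, where $r_t=\hat p_t+(\sigma/\eta)\xi_t$. Define

$$
M_t=\max_{j\ge2}z_{t,j},\qquad \rho_t=\frac{M_{t+1}-M_t}\eta,\qquad d_t=\frac{M_t-z_{t,1}+1}\eta,\qquad \delta_t=\min\{(d_t)_+,1\}.
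$$

Call $t$ *busy* if $d_t>0$. At all other times $S=\{1\}$. If $0<d_t<1$, then class $1$ has the largest logit because $\eta\le1$, so $1\in S$ and $\bar\kappa_t\ge2$.

*Step 1: the size of the random inputs.* For finite $B$, let $N_j=B\hat p_{t,j}$. Then

$$
\mathbb E\,2^{\max_{j\ge2}N_j}\le1+\sum_{j\ge2}\bigl((1+p_j)^B-1\bigr)\le2Be^{Bp_2}.
$$

Jensen's inequality and the standard bound on a Gaussian maximum give the first estimate below. The second uses $\operatorname{Var}\hat p_{t,1}\le1/(4B)$. Both also hold for $B=\infty$:

$$
\mathbb E\max_{j\ge2}(r_{t,j})_+\le\varepsilon,\qquad \mathbb E|r_{t,1}-p_1|\le\frac1{2\sqrt B}+\frac\sigma\eta\le\frac{\sqrt\varepsilon}2+\varepsilon. \tag{10}
$$

*Step 2: a busy step lowers $M_t$.* At a busy time we claim that $M_t-\tau\ge\eta\delta_t/\bar\kappa_t$, where $\tau=\tau(z_t)$. If $1\in S$, then

$$
1=\sum_{j\in S}(z_{t,j}-\tau)\le z_{t,1}-M_t+\bar\kappa_t(M_t-\tau),
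$$

so $M_t-\tau\ge\eta d_t/\bar\kappa_t$. If $1\notin S$, then $M_t-\tau\ge1/\bar\kappa_t$. Either way the claim holds.

Subtracting $\eta v(z_t)$ lowers the logits in $S$ by $\eta/\bar\kappa_t$, and the others are at most $\tau$. Thus

$$
\rho_t\le\max_{j\ge2}r_{t,j}-\delta_t/\bar\kappa_t ,
$$

and this is trivially true at non-busy times too. Also $\operatorname{Avg}_n\rho\to0$, since $\mathbb E|M_n|=O(\sqrt n)$. Using (10) and $|\rho|=2\rho_+-\rho$, we obtain

$$
\operatorname{Avg}_n(\delta/\bar\kappa)\le\varepsilon+o(1),\qquad \operatorname{Avg}_n|\rho|\le2\varepsilon+o(1). \tag{11}
$$

*Step 3: $\delta_t$ is often large.* We have

$$
d_{t+1}-d_t=v_1(z_t)-p_1+\omega_t,\qquad \omega_t:=\rho_t-(r_{t,1}-p_1).
$$

By (10), (11) and the hypothesis on $\varepsilon$,

$$
\operatorname{Avg}_n|\omega|\le4\sqrt\varepsilon+o(1)\le\gamma(1-p_1)/2+o(1). \tag{12}
$$

Let $s<s'$ be consecutive busy times, and put $\Sigma=\sum_{s\le t<s'}|\omega_t|$. If $\delta_s<1$, then $v_1=1/\bar\kappa_s$ at time $s$, and $v_1=1$ strictly between $s$ and $s'$. Therefore

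$$
d_{s'}-d_s=(s'-s)(1-p_1)-1+\frac1{\bar\kappa_s}+\sum_{s\le t<s'}\omega_t ,
$$

and so $|d_{s'}-d_s|\ge\gamma-\Sigma$. Both $d_s$ and $d_{s'}$ are positive and $\gamma\le1$, so

$$
\max\{\delta_s,\delta_{s'}\}\ge\gamma-\Sigma .
$$

This is also true when $\delta_s=1$. Since $\sqrt{\gamma x}\ge x$ for $0\le x\le\gamma$, we get

$$
\sqrt\gamma\,\bigl(\sqrt{\delta_s}+\sqrt{\delta_{s'}}\bigr)\ge\gamma-\Sigma .
$$

Sum this over consecutive busy times in $[1,n]$. The number of busy times is at least $\sum_{t\le n}(1-v_1(z_t))$. By (9) and (12),

$$
2\sqrt\gamma\,\operatorname{Avg}_n\sqrt\delta\ \ge\ \gamma(1-p_1)-\operatorname{Avg}_n|\omega|-o(1)\ \ge\ \gamma(1-p_1)/2-o(1).
$$

*Step 4: conclusion.* By Step 3, Cauchy–Schwarz and (11),

$$
\frac{\gamma(1-p_1)^2}{16}-o(1)\le\bigl(\operatorname{Avg}_n\sqrt\delta\bigr)^2\le\operatorname{Avg}_n\bar\kappa\cdot\operatorname{Avg}_n(\delta/\bar\kappa)\le(\varepsilon+o(1))\operatorname{Avg}_n\bar\kappa .
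$$

Letting $n\to\infty$ proves (b). ∎

### B.5 Proof of Corollary 4.4

Implicit constants depend only on $p_1$. Here $1/\varepsilon$ is of order $\min\{K,\ \eta/(\sigma\sqrt{\log K})\}$. If the hypothesis of Theorem 4.3(b) holds, that theorem and $L\ge1$ give the lower bound. Otherwise $1/\varepsilon=O(1)$, and $L\ge1$ suffices.

For the upper bound, $L\le K$ always, which settles $\sigma=0$. If $\eta/\sigma\le\sqrt{\log K}$, Theorem 4.1 gives

$$
L=O\bigl(1+\eta^2/\sigma^2\bigr)=O\bigl(1+(\eta/\sigma)\sqrt{\log K}\bigr).
$$

Otherwise $\log K\le(\eta/\sigma)\sqrt{\log K}$, and Theorem 4.2(b) gives the same bound. ∎
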